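# The weakest constraint qualification for piecewise C²-ness of the Moreau–Yosida regularization of Lagrangian-dual functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Moreau–Yosida regularization η of the Lagrangian-dual function of a convex program with C² data, whose inequality constraints define a bounded set and are metrically subregular. Meng proved that η is piecewise C² under the Mangasarian–Fromovitz condition, a condition of constant rank type, and strong second-order sufficiency. We replace the rank condition by a facet extension condition, and show that it is necessary and sufficient for the conclusion to hold for all objectives and linear constraints satisfying strong second-order sufficiency. It is also equivalent to piecewise smoothness of the metric projection. We further weaken the second-order condition, so that the primal solution need not be unique. Under Slater's condition, the facet extension condition holds for analytic constraints in at most three variables, and it can fail for two ellipsoids in four variables.

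**Keywords** Lagrangian dual · Moreau–Yosida regularization · Piecewise $C^k$ functions · Constraint qualification · Whitney extension

**Mathematics Subject Classification** 90C25 · 90C31 · 49J52

## 1 Introduction

This paper concerns the convex program

$$\min\{f(x) : Ax=a,\ x\in\mathcal F\},\qquad \mathcal F:=\{x\in\mathbb R^n: f_i(x)\le 0,\ i\in\hat I\}, \tag{1}$$

where $\hat I=\{1,\dots,\theta\}$ and $A\in\mathbb R^{m\times n}$. In multistage stochastic programming, $\mathcal F$ is typically a product over scenarios, which are coupled by $Ax=a$. Dualizing this equation gives the nonsmooth function

$$\varphi(v)=\sup\{v^T(Ax-a)-f(x): x\in\mathcal F\}.$$

For a symmetric positive definite matrix $M$, with $\|v\|_M^2=v^TMv$, its Moreau–Yosida regularization is

$$\eta(v)=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}. \tag{2}$$

The function η has the same minimizers as φ and a Lipschitz gradient $g=\nabla\eta$. The superlinear convergence theory of generalized Newton methods for η relies on semismoothness of $g$ [5]. If η is piecewise C², then $g$ is semismooth, and its generalized Jacobian at each point is generated by finitely many matrices.

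The standard route to piecewise smoothness is a rank condition. Pang and Ralph [15] treated the projection onto $\mathcal F$ under the constant rank constraint qualification (CRCQ). Ralph and Dempe [17] and Lu [9] used CRCQ for more general parametric problems, in which the constraints may also vary. Mifflin et al. [13] introduced an affine independence preserving condition for the regularization of piecewise C² functions. Its analogue for constraints, GAIPCQ, appears in [10, 11]. Affine objectives in (1) were studied by Meng et al. [12].

The result closest to ours is that of Meng [10, Propositions 8 and 9]. It states that η is piecewise C² under GAIPCQ, the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong second-order sufficient condition (SSOSC). Weaker conclusions are known without rank conditions. Gfrerer and Mordukhovich [6] obtained tilt stability, and Bolte et al. [2] obtained semismoothness of tame Lipschitz mappings.

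The pieces in [10] come from the implicit function theorem. This requires active gradients that are independent near the reference point to remain independent at that point, which already fails for the intersection of two equal perpendicular cylinders. We construct the pieces by Whitney's extension theorem instead.

Our results assume convex C² data, a bounded set $\mathcal F$, and the metric subregularity constraint qualification (MSCQ), which follows from either MFCQ or CRCQ.

1. We introduce a facet extension constraint qualification (FECQ) and a reduced second-order condition (RSOC), and prove that together they make η piecewise C² (Proposition 4). Thus MFCQ, GAIPCQ and SSOSC are each replaced by a weaker condition.
2. FECQ cannot be weakened. It holds if and only if η is piecewise C² for all $f,A,a,M$ satisfying SSOSC, and if and only if the projection onto $\mathcal F$ is piecewise C¹, in each case locally (Proposition 5).
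3. Under FECQ, we characterize piecewise C²-ness of the auxiliary value function from which η is obtained (Proposition 2). For η itself we claim only that RSOC is sufficient.
4. For analytic constraints, Slater's condition implies FECQ if each scenario has at most three variables (Proposition 7). The number three is sharp.

Section 2 gives the definitions, and Sect. 3 proves piecewise C²-ness. Section 4 deals with the necessity and verification of FECQ. Section 5 treats BD-regularity, and Sect. 6 contains closing remarks.

## 2 Preliminaries

The following assumptions are in force throughout. No rank condition on $A$ is needed before Sect. 5.

**Assumption 1** The set $\mathcal F$ is nonempty and bounded.

**Assumption 2** The functions $f$ and $f_i$, $i\in\hat I$, are convex and belong to $C^2(\mathbb R^n)$.

**Definition 1** A continuous mapping ψ on an open set is *piecewise $C^k$* if there are finitely many $C^k$ mappings $\psi_j$ on that set, called pieces, such that $\psi(z)\in\{\psi_j(z)\}_j$ for every $z$.

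A piecewise C¹ mapping is semismooth. Its B-subdifferential $\partial_B\psi(z)$, the set of limits of Jacobians, is contained in $\{J\psi_j(z)\}_j$ [4, Sects. 4.6 and 7.4].

**Lemma 1** *Let ψ be piecewise $C^k$, $k\ge1$. Near each point of an open dense set, ψ coincides with one piece. If ψ is C¹ near $z$, then some piece has the same value and derivative as ψ at $z$.*

*Proof* The finitely many closed sets $\{\psi=\psi_j\}$ cover the domain, so their interiors have dense union. For the second claim, approach $z$ from one of these interiors. □

All $o(\cdot)$ estimates on compact sets are understood to be uniform. We use Whitney's theorem [20] in the following form.

**Lemma 2** *Let $W\subset\mathbb R^n$ be compact. Let ψ, $y$ and $B$ be continuous on $W$, with values in $\mathbb R$, $\mathbb R^n$ and the symmetric matrices, respectively. Suppose that, for $u,u'\in W$,*

$$\begin{aligned}\psi(u')&=\psi(u)+y(u)^T(u'-u)+\tfrac12(u'-u)^TB(u)(u'-u)+o(\|u'-u\|^2),\\ y(u')&=y(u)+B(u)(u'-u)+o(\|u'-u\|).\end{aligned}$$

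*Then some function in $C^2(\mathbb R^n)$ has value ψ, gradient $y$ and Hessian $B$ on $W$. Likewise, a first-order expansion on $W$ with continuous coefficients yields a C¹ extension with the prescribed derivative.*

Put $h(x):=f(x)+\frac12\|Ax-a\|^2_{M^{-1}}$ and

$$\zeta(u):=\max_{x\in\mathcal F}\{u^Tx-h(x)\},\qquad u\in\mathbb R^n. \tag{3}$$

Up to a translation and an additive constant, this is the function $\tilde\zeta$ of [10]. The solution set $S(u)$ of (3) equals $\partial\zeta(u)$. It is nonempty, compact and convex, and $S$ is upper semicontinuous. Interchanging the minimum and the supremum in (2) by [18, Corollary 37.3.2], as in [10, Proposition 1], gives

$$\eta(v)=\zeta(A^Tv)-a^Tv,\qquad g(v)=Ax-a\quad\text{for every }x\in S(A^Tv). \tag{4}$$

The second identity holds because $Ax-a$ is a subgradient of the differentiable function η.

For $x\in\mathcal F$, let $I(x)$ be the active index set and $N(x)$ the normal cone of $\mathcal F$. For $K\subseteq\hat I$, let $\mathbb R^K$ be the space of vectors in $\mathbb R^\theta$ supported in $K$. Define

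$$\Phi(x,\lambda):=\nabla h(x)+\sum_i\lambda_i\nabla f_i(x),\qquad V(x,\lambda):=\nabla^2h(x)+\sum_i\lambda_i\nabla^2f_i(x),$$

$$\Lambda(x,u):=\{\lambda\in\mathbb R_+^{I(x)}:\Phi(x,\lambda)=u\},$$

$$T(x):=\{d:\nabla f_i(x)^Td=0,\ i\in I(x)\},\qquad G(x,\lambda):=\{d:\nabla f_i(x)^Td=0\text{ if }\lambda_i>0\}.$$

By convexity, $\Lambda(x,u)\neq\emptyset$ implies $x\in S(u)$. We write "$V\succeq c$ on $T$" if $d^TVd\ge c\|d\|^2$ for all $d\in T$. SSOSC holds at $u$ if $V(x,\lambda)$ is positive definite on $G(x,\lambda)$ for all $x\in S(u)$ and $\lambda\in\Lambda(x,u)$.

MSCQ holds at $\bar x\in\mathcal F$ if $\operatorname{dist}(y,\mathcal F)\le\kappa\max\{0,f_1(y),\dots,f_\theta(y)\}$ for some κ and all $y$ near $\bar x$. Each of MFCQ and CRCQ implies MSCQ [6, Proposition 3.4]. Under MSCQ, for all $x\in\mathcal F$ near $\bar x$,

$$\text{every }w\in N(x)\text{ equals }\sum_i\lambda_i\nabla f_i(x)\text{ for some }\lambda\in\mathbb R_+^{I(x)}\text{ with }\|\lambda\|_1\le\kappa\|w\|. \tag{5}$$

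This follows by comparing the subdifferentials at $x$ of the two sides of the error bound. By taking a basic solution of the linear program that minimizes $\|\lambda\|_1$, we can also make the gradients with $\lambda_i>0$ linearly independent.

For $K\subseteq\hat I$, set

$$Z_K:=\{x\in\mathbb R^n: f_i(x)=0\ (i\in K),\ \{\nabla f_i(x)\}_{i\in K}\text{ is linearly independent}\}.$$

If nonempty, this is a C² manifold of codimension $|K|$; in particular $Z_\emptyset=\mathbb R^n$. Let $T_K(x)$ be its tangent space and $\Pi_K(x)$ the orthogonal projector onto $T_K(x)$.

The *open facet* $Q_K$ is the interior of $\mathcal F\cap Z_K$ relative to $Z_K$. Its limiting tangent projectors at a point $x$ form the set

$$\mathcal P_K(x):=\{\lim_k\Pi_K(x^k): x^k\in Q_K,\ x^k\to x\}.$$

If $x\in Q_K$, then $\mathcal P_K(x)=\{\Pi_K(x)\}$. If $\Pi\in\mathcal P_K(x)$, then

$$x\in\mathcal F,\qquad f_i(x)=0\quad\text{and}\quad\Pi\nabla f_i(x)=0\quad(i\in K). \tag{6}$$

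**Definition 2** *FECQ* holds at $\bar x\in\mathcal F$ if $\bar x$ has an open neighborhood $O$ such that, for each $K\subseteq\hat I$:

(i) $Q_K\cap O$ is contained in a finite union of embedded C¹ submanifolds of $O$, each of codimension $|K|$, without boundary and closed in $O$;

(ii) if $x\in O$, $\Pi\in\mathcal P_K(x)$, $\mu\in\mathbb R^K$ and $\sum_i\mu_i\nabla f_i(x)=0$, then $\Pi\big(\sum_i\mu_i\nabla^2f_i(x)\big)\Pi=0$.

*Remark 1* GAIPCQ at $\bar x$ says that gradients which are active and independent along a feasible sequence converging to $\bar x$ are independent at $\bar x$. It follows from CRCQ, and it implies FECQ. Indeed, choose $O$ so that, for each $K$, either $O$ misses $Q_K$ or $\{\nabla f_i\}_{i\in K}$ is independent throughout $O$. In the latter case the single manifold $Z_K\cap O$ serves in (i), and $\mu=0$ in (ii).

**Definition 3** Let $c>0$. A solution $x\in S(u)$ is *$c$-regular* if, for each $d\in T(x)$, some $\lambda\in\Lambda(x,u)$ satisfies $d^TV(x,\lambda)d\ge c\|d\|^2$. Let $U_c$ be the closure of the set of all $u$ that have a $c$-regular solution. *RSOC* holds at $\bar v\in\mathbb R^m$ if there is $c>0$ such that $A^Tv\in U_c$ for all $v$ near $\bar v$.

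Like the uniform second-order condition of Mordukhovich and Nghia [14], RSOC is a neighborhood condition. It concerns only one solution for each parameter, one multiplier for each direction, and the subspace $T(x)$. A pointwise test is given in Proposition 3.

## 3 Piecewise C²-ness of η and semismoothness of g

We first show that regular solutions are limits of solutions lying on open facets. We then obtain second-order expansions of ζ along closed parts of these facets, and extend them to C² functions.

### 3.1 Second-order properties of ζ

The first lemma uses Sard's theorem in the manner of Spingarn and Rockafellar [19].

**Lemma 3** *For each $q\in C^2(\mathbb R^n)$ there is a meager set $\Sigma_q\subset\mathbb R^n$ with the following property. Suppose that $p\notin\Sigma_q$, that (5) holds at $y\in\mathcal F$, and that $w:=p-\nabla q(y)\in N(y)$. Then there are $K$ and $\lambda\in\mathbb R^K_+$ such that $y\in Q_K$, $w=\sum_i\lambda_i\nabla f_i(y)$ and $\|\lambda\|_1\le\kappa\|w\|$.*

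*Proof* The mapping $\Psi_K(y,\lambda)=\nabla q(y)+\sum_i\lambda_i\nabla f_i(y)$ is C¹ from the $n$-dimensional manifold $Z_K\times\mathbb R^K$ to $\mathbb R^n$. The set $C_K:=((\mathcal F\cap Z_K)\setminus Q_K)\times\mathbb R^K$ is closed and nowhere dense in this manifold.

By Sard's theorem, the critical values of $\Psi_K$ form a countable union of compact null sets, which is meager. The regular points are covered by countably many open sets on which $\Psi_K$ is a diffeomorphism. Hence $\Psi_K(C_K)$ is meager. Put $\Sigma_q:=\bigcup_K\Psi_K(C_K)$.

Now represent $w$ as in (5) with independent gradients, and let $K$ be the support of λ. Then $y\in\mathcal F\cap Z_K$ and $p=\Psi_K(y,\lambda)$. Since $p\notin\Sigma_q$, we have $y\in Q_K$. □

The next proof tilts a strict minimum to reach a generic point, as in Jensen's lemma [7].

**Lemma 4** *Let $x\in S(u)$ be $c$-regular, and let (5) hold at all feasible points near $x$. Then there are $K$, $x^k\in Q_K$ and $\lambda^k\in\mathbb R_+^K$ such that $x^k\to x$, $\Phi(x^k,\lambda^k)\to u$, and*

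$$\|\lambda^k\|_1\le\kappa\|\Phi(x^k,\lambda^k)-\nabla h(x^k)\|,\qquad V(x^k,\lambda^k)\succeq c/2\ \text{ on }T_K(x^k).$$

*Proof* Fix $\varepsilon>0$ and set

$$u_\varepsilon:=u+\varepsilon\sum_{i\in I(x)}\nabla f_i(x),\qquad q(y):=h(y)-u_\varepsilon^Ty-\frac c4\|y-x\|^2.$$

We claim that $x$ is a strict local minimizer of $q$ on $\mathcal F$. Otherwise there are $y^k\in\mathcal F\setminus\{x\}$ with $y^k\to x$, $q(y^k)\le q(x)$ and $(y^k-x)/\|y^k-x\|\to d$. Then $\nabla q(x)^Td\le0$, and $\nabla f_i(x)^Td\le0$ for $i\in I(x)$. Every λ in the nonempty set $\Lambda(x,u)$ satisfies

$$\nabla q(x)+\sum_{i\in I(x)}(\lambda_i+\varepsilon)\nabla f_i(x)=0.$$

The coefficients are positive, so $d\in T(x)$.

Choose λ for this $d$ as in Definition 3, and put $\ell:=q+\sum_{i\in I(x)}(\lambda_i+\varepsilon)f_i$. We have $\nabla\ell(x)=0$ and $\ell(y^k)\le\ell(x)$, so $d^T\nabla^2\ell(x)d\le0$. On the other hand, convexity of the $f_i$ gives $d^T\nabla^2\ell(x)d\ge c-c/2$. This contradiction proves the claim.

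Take a closed ball about $x$, of radius less than ε, on whose feasible part (5) holds and $x$ is the only minimizer of $q$. For small $p\notin\Sigma_q$ with $\|p\|<\varepsilon$, a minimizer $y$ of $q(y)-p^Ty$ on that feasible part lies in the interior of the ball. Thus $p-\nabla q(y)\in N(y)$, and Lemma 3 provides $K$ and λ.

Since $y\in Q_K$, the point $y$ is also a local minimizer of the same function on $Z_K$. The second-order necessary condition for equality constraints with independent gradients gives $V(y,\lambda)\succeq c/2$ on $T_K(y)$. Moreover,

$$\Phi(y,\lambda)=u_\varepsilon+p+\tfrac c2(y-x).$$

Let $\varepsilon\downarrow0$ along a sequence on which $K$ is constant. □

A *$K$-cell* is a compact set $E$, with a continuous selection $\Pi(x)\in\mathcal P_K(x)$ on $E$, such that the implication in Definition 2(ii) holds at all $x\in E$ and

$$x'-x=\Pi(x)(x'-x)+o(\|x'-x\|),\qquad x,x'\in E. \tag{7}$$

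**Lemma 5** *Let $O$ be as in Definition 2, and let $O'$ be an open ball whose closure lies in $O$. Then $Q_K\cap O'$ is covered by finitely many $K$-cells.*

*Proof* Let $Y_j$ be the manifolds in (i). Let $D_j$ be the interior of $Q_K\cap O'\cap Y_j$ relative to $Q_K$, and put $E_j:=\operatorname{cl}D_j\subseteq Y_j$. As in Lemma 1, the union of the $D_j$ is dense in $Q_K\cap O'$. Hence the $E_j$ cover this set.

On $E_j$, let $\Pi(x)$ be the orthogonal projector onto the tangent space of $Y_j$. It is continuous and satisfies (7), because $E_j$ is a compact subset of a C¹ submanifold. The manifolds $Q_K$ and $Y_j$ have equal dimension, so $\Pi=\Pi_K$ on $D_j$. Therefore $\Pi(x)\in\mathcal P_K(x)$ on $E_j$. □

For an orthogonal projector Π and a symmetric matrix $V\succeq c>0$ on its range, put

$$B[\Pi,V]:=(\Pi V\Pi+I_n-\Pi)^{-1}\Pi.$$

This matrix $B$ is the pseudoinverse of $\Pi V\Pi$. It is symmetric, positive semidefinite and continuous in $(\Pi,V)$, and

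$$\ker B=\ker\Pi,\qquad B\Pi=B,\qquad BV\Pi=\Pi,\qquad\|B\|\le1/c. \tag{8}$$

The next lemma takes the place of the implicit function theorem. It does not require the multipliers to be unique or to depend continuously on $u$.

**Lemma 6** *Let $E$ be a $K$-cell, let $c,R>0$, and put*

$$\Gamma:=\{(x,\lambda)\in E\times\mathbb R_+^K:\|\lambda\|_1\le R,\ V(x,\lambda)\succeq c\text{ on the range of }\Pi(x)\}.$$

*Then Γ is a finite union of compact sets $\Gamma_j$, for each of which there is $\zeta_j\in C^2(\mathbb R^n)$ such that*

$$\zeta_j(u)=\zeta(u),\qquad\nabla\zeta_j(u)=x,\qquad\nabla^2\zeta_j(u)=B[\Pi(x),V(x,\lambda)]$$

*whenever $(x,\lambda)\in\Gamma_j$ and $u=\Phi(x,\lambda)$.*

*Proof* The set Γ is compact. For two of its points $(x,\lambda)$ and $(x',\lambda')$, write

$$u=\Phi(x,\lambda),\quad u'=\Phi(x',\lambda'),\quad\Delta=x'-x,\quad\mu=\lambda'-\lambda,\quad B=B[\Pi(x),V(x,\lambda)].$$

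By (6), $x\in S(u)$ and $x'\in S(u')$.

*Step 1: expansion of the solution.* Taylor's formula gives

$$u'-u=V(x,\lambda)\Delta+\sum_i\mu_i\nabla f_i(x')+o(\|\Delta\|).$$

Multiplication by $B\Pi(x')$ removes the sum, by (6). Uniform continuity of Π, together with (7) and (8), then yields

$$B\Pi(x')(u'-u)=BV(x,\lambda)\Pi(x)\Delta+o(\|\Delta\|)=\Delta+o(\|\Delta\|).$$

Hence there is $\delta>0$ such that $\|\Delta\|\le\delta$ implies

$$\|\Delta\|\le(2/c)\|u'-u\|. \tag{9}$$

Split Γ into finitely many compact sets $\Gamma_j$ whose $x$-components have diameter at most δ. From now on both points lie in the same $\Gamma_j$. Since $B\Pi(x')=B+o(1)$, we obtain

$$\Delta=B(u'-u)+o(\|u'-u\|). \tag{10}$$

*Step 2: independence of the multiplier.* The matrix

$$D:=\Pi(x)\Big(\sum_i\mu_i\nabla^2f_i(x)\Big)\Pi(x)$$

is a continuous function on $\Gamma_j\times\Gamma_j$. If $u=u'$, then $x=x'$ by (9), so $\sum_i\mu_i\nabla f_i(x)=0$. Definition 2(ii) then gives $D=0$.

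It follows that $x$ and $B$ depend only on $u\in\Phi(\Gamma_j)$. By compactness of $\Gamma_j$, they are continuous functions of $u$, and $D\to0$ uniformly as $\|u'-u\|\to0$.

*Step 3: expansion of the value.* For $i\in K$ we have $f_i(x)=f_i(x')=0$, and therefore

$$\nabla f_i(x')^T\Delta=\tfrac12\Delta^T\nabla^2f_i(x)\Delta+o(\|\Delta\|^2).$$

By (7), (9) and Step 2,

$$\sum_i\mu_i\nabla f_i(x')^T\Delta=\tfrac12\Delta^TD\Delta+o(\|\Delta\|^2)=o(\|u'-u\|^2).$$

The C² function $\ell=h+\sum_i\lambda_if_i$ satisfies

$$\ell(x')-\ell(x)=\tfrac12(\nabla\ell(x)+\nabla\ell(x'))^T\Delta+o(\|\Delta\|^2).$$

Here $\nabla\ell(x)=u$ and $\nabla\ell(x')=u'-\sum_i\mu_i\nabla f_i(x')$. Thus

$$h(x')-h(x)=\tfrac12(u+u')^T\Delta+o(\|u'-u\|^2).$$

Using $\zeta(u)=u^Tx-h(x)$, the same identity at $u'$, and (10), we conclude that

$$\begin{aligned}\zeta(u')-\zeta(u)&=\tfrac12(x+x')^T(u'-u)+o(\|u'-u\|^2)\\&=x^T(u'-u)+\tfrac12(u'-u)^TB(u'-u)+o(\|u'-u\|^2).\end{aligned}$$

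This expansion and (10) are the hypotheses of Lemma 2 on $\Phi(\Gamma_j)$. □

### 3.2 Piecewise C²-ness of ζ

**Proposition 1** *Let MSCQ and FECQ hold at every point of $S(\bar u)$, and let $c>0$. There are an open neighborhood $\mathcal N$ of $\bar u$, finitely many compact sets $W_j$ covering $U_c\cap\mathcal N$, and functions $\zeta_j\in C^2(\mathbb R^n)$ with $\zeta=\zeta_j$ on $W_j$.*

*For $u\in W_j$, the point $x=\nabla\zeta_j(u)$ belongs to $S(u)$. The matrix $\nabla^2\zeta_j(u)$ is positive semidefinite and has the same kernel as some element of $\bigcup_K\mathcal P_K(x)$.*

*Proof* Cover $S(\bar u)$ by finitely many open balls to which Lemma 5 applies and on which (5) holds with a common κ. Let $\mathcal N$ be a bounded open neighborhood of $\bar u$ such that these balls cover $S(u)$ for all $u\in\mathcal N$. Choose

$$R>\kappa\sup\{\|u-\nabla h(x)\|:u\in\mathcal N,\ x\in\mathcal F\}.$$

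Apply Lemma 6, with constants $c/2$ and $R$, to all the cells given by Lemma 5 for these balls. Put $W_j:=\Phi(\Gamma_j)$. Only the covering property remains to be proved.

Suppose that $u\in\mathcal N$ has a $c$-regular solution. For large $k$, each pair $(x^k,\lambda^k)$ from Lemma 4 lies in some $\Gamma_j$. Hence $u$ belongs to the closed set $\bigcup_jW_j$. Every point of $U_c\cap\mathcal N$ is a limit of such points $u$. □

**Proposition 2** *Let MSCQ and FECQ hold at every point of $S(\bar u)$. Then ζ is piecewise C² near $\bar u$ if and only if $\bar u\in\operatorname{int}U_c$ for some $c>0$.*

*Proof* Sufficiency follows from Proposition 1 and the continuity of ζ.

For necessity, take a ball about $\bar u$ on which the Hessians of the pieces have norm less than some $L$, and such that (5) holds on $S(u)$ for all $u$ in the ball. By Lemma 1 and Baire's theorem, the points $u\notin\Sigma_h$ near which ζ coincides with a piece are dense in the ball.

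Fix such a point $u$ and put $x=\nabla\zeta(u)\in S(u)$. For $u'$ near $u$,

$$\zeta(u')\le\zeta(u)+x^T(u'-u)+\tfrac L2\|u'-u\|^2. \tag{11}$$

For $y\in\mathcal F$ near $x$, take $u'=u+(y-x)/L$ and use $h(y)\ge u'^Ty-\zeta(u')$. This gives

$$h(y)-u^Ty\ge h(x)-u^Tx+\frac1{2L}\|y-x\|^2.$$

By Lemma 3, there is $K$ with $x\in Q_K$ and a multiplier $\lambda\in\Lambda(x,u)\cap\mathbb R^K$. The second-order necessary condition on $Z_K$ gives $V(x,\lambda)\succeq1/L$ on $T_K(x)\supseteq T(x)$. So $x$ is $(1/L)$-regular, and the ball lies in $U_{1/L}$. □

*Remark 2* Inequality (11) also holds if $S$ is single-valued and Lipschitz near $\bar u$. Under MSCQ, tilt stability therefore implies $\bar u\in\operatorname{int}U_c$ for some $c>0$.

The following test allows $V$ to degenerate in directions along which the data are affine.

**Proposition 3** *Let MSCQ hold at every point of $S(\bar u)$. Suppose that, whenever $x\in S(\bar u)$, $\lambda\in\Lambda(x,\bar u)$, $d\in G(x,\lambda)$ and $d^TV(x,\lambda)d=0$, we have*

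$$\nabla^2h(y)d=0\quad\text{and}\quad\nabla^2f_i(y)d=0\ \ (i\in I(x))\quad\text{for all }y\text{ near }x. \tag{12}$$

*Then $\bar u\in\operatorname{int}U_c$ for some $c>0$. In particular, this conclusion holds under MSCQ and SSOSC.*

*Proof* Otherwise there are $u^k\to\bar u$ with $u^k\notin U_{1/k}$. Let $x^k$ be an extreme point of $S(u^k)$. Passing to a subsequence, we may assume that $x^k\to x\in S(\bar u)$ and that $I(x^k)=J\subseteq I(x)$ is constant. By (5), we may also assume that there are $\lambda^k\in\Lambda(x^k,u^k)$ converging to some $\lambda\in\Lambda(x,\bar u)$.

Since $x^k$ is not $(1/k)$-regular, there is a unit vector $d^k\in T(x^k)$ with $(d^k)^TV(x^k,\lambda^k)d^k<1/k$. Let $d$ be a cluster point. Then $\nabla f_i(x)^Td=0$ for $i\in J$, so $d\in G(x,\lambda)$. Also $d^TV(x,\lambda)d=0$.

By (12), the functions $\nabla h(y)^Td$ and $\nabla f_i(y)^Td$, $i\in J$, are constant near $x$, and the latter vanish. For large $k$, a short segment centered at $x^k$ in the direction $d$ is therefore feasible, and $h(y)-(u^k)^Ty$ is affine on it. This function is minimized at the midpoint, so the whole segment lies in $S(u^k)$. This contradicts the choice of $x^k$. □

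For example, the second-order hypothesis holds if $x=(y,z)$, each of $f,f_i$ is a function of $y$ plus a linear function of $z$, and $\nabla^2_{yy}f$ is positive definite. In this case $S(\bar u)$ need not be a singleton.

### 3.3 Piecewise C²-ness of η

We can now prove the main sufficiency result.

**Proposition 4** *Let MSCQ and FECQ hold at every point of $S(A^T\bar v)$, and let RSOC hold at $\bar v$. Then η is piecewise C² on a neighborhood of $\bar v$, and $g$ is piecewise C¹ and semismooth there. RSOC holds, in particular, under the hypotheses of Proposition 3 at $\bar u=A^T\bar v$.*

*Proof* For $v$ near $\bar v$, the point $A^Tv$ lies in the set $U_c\cap\mathcal N$ of Proposition 1. By (4), the functions $\zeta_j(A^Tv)-a^Tv$ are pieces for η. Since η is C¹, Lemma 1 shows that their gradients are pieces for $g$. The last assertion follows from Proposition 3. □

By Remark 1 and Proposition 3, this contains [10, Propositions 8 and 9]. The assumptions in [10] that $\mathcal F$ has interior points and that multipliers at boundary solutions are nonzero are not needed. The second-order condition, however, cannot simply be omitted.

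*Example 1* Let $x=(y_1,y_2,s,z)$, $f=0$, $Ax=(y_1,y_2,s)$, $a=0$, $M=I_3$, and

$$f_1=(z-s)^2-y_1,\qquad f_2=(z+s)^2-y_2,\qquad f_3=\|x\|^2-1.$$

Then $S(0)=\{0\}$, and the active gradients at $0$ are independent.

By (4), $g$ is the projection onto $A\mathcal F$. Near $0$, this set is given by $y_1,y_2\ge0$ and $\sqrt{y_1}+\sqrt{y_2}\ge2|s|$. For small $\alpha,\beta>0$, its boundary is smooth at $(\alpha^2,\beta^2,(\alpha+\beta)/2)$, with normal parallel to $(\beta,\alpha,-4\alpha\beta)$. The projector onto the tangent plane belongs to $\partial_Bg$ at that point. Letting $\alpha,\beta\downarrow0$ with different fixed ratios shows that $\partial_Bg(0)$ is infinite. Hence η is not piecewise C² near $0$.

## 4 Necessity and verification of FECQ

Let $P$ denote the Euclidean projection onto $\mathcal F$. We recover the manifolds in Definition 2 from the pieces of $P$. This is a piecewise counterpart of the recovery of a manifold from its squared distance function by Poly and Raby [16].

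**Proposition 5** *Let MSCQ hold at $\bar x\in\mathcal F$. The following statements are equivalent.*

(a) *FECQ holds at $\bar x$.*

(b) *For every convex $f\in C^2(\mathbb R^n)$ and all $m,A,a,M,\bar v$ such that $S(A^T\bar v)=\{\bar x\}$ and SSOSC holds at $A^T\bar v$, the function η is piecewise C² near $\bar v$.*

(c) *The function $\operatorname{dist}^2(\cdot,\mathcal F)$ is piecewise C² near $\bar x$.*

(d) *The mapping $P$ is piecewise C¹ near $\bar x$.*

*Proof* Proposition 4 gives (a)⇒(b). For the rest of the proof take $f=0$, $A=M=I_n$, $a=0$ and $\bar v=\bar x$. Then $V(x,\lambda)\succeq1$ on $\mathbb R^n$ for $\lambda\ge0$, and

$$S(v)=\{P(v)\},\qquad\eta(v)=\tfrac12\|v\|^2-\tfrac12\operatorname{dist}^2(v,\mathcal F),\qquad g=P.$$

This proves (b)⇒(c), and Lemma 1 gives (c)⇒(d).

Assume (d), with pieces $P_j$ on an open neighborhood Ω of $\bar x$, and fix $K$. We claim that if $\Pi\in\mathcal P_K(x)$, $\lambda\in\mathbb R^K_+$ and $z=\Phi(x,\lambda)\in\Omega$, then

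$$P_j(z)=x\quad\text{and}\quad JP_j(z)=B[\Pi,V(x,\lambda)]\quad\text{for some }j. \tag{13}$$

Suppose first that $x\in Q_K$ and that $\lambda_i>0$ for all $i\in K$. The derivative of Φ on $Q_K\times\mathbb R^K$ sends $(d,\mu)\in T_K(x)\times\mathbb R^K$ to

$$V(x,\lambda)d+\sum_i\mu_i\nabla f_i(x).$$

By (8), the matrix $B[\Pi,V(x,\lambda)]$ sends this vector back to $d$. Since the gradients are independent, the derivative is injective, and so Φ is a local diffeomorphism.

We have $P(\Phi(y,\nu))=y$ for $y\in Q_K$ and $\nu\in\mathbb R_+^K$. Thus $P$ is C¹ near $z$, and $JP(z)=B[\Pi,V(x,\lambda)]$. Lemma 1 now gives (13). The general case follows by approximating $(x,\lambda,\Pi)$ by triples of this kind and passing to a subsequence with constant $j$.

To prove (ii), let $x\in\Omega$, $\Pi\in\mathcal P_K(x)$ and $\mu\in\mathbb R^K$ with $\sum_i\mu_i\nabla f_i(x)=0$. Choose $\lambda\in\mathbb R^K$ with small positive entries on $K$, so that $z=\Phi(x,\lambda)\in\Omega$. For small $|t|$, the vector $\lambda+t\mu$ is nonnegative and gives the same $z$.

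By (13), $B[\Pi,V(x,\lambda+t\mu)]$ takes only finitely many values. So does its pseudoinverse $\Pi V(x,\lambda+t\mu)\Pi$. The latter is affine in $t$, and is therefore constant. This is (ii).

To prove (i), take $\lambda=0$ in (13). It shows that $Q_K\cap\Omega$ is covered by the sets

$$D_j:=\{x\in Q_K\cap\Omega:P_j(x)=x,\ JP_j(x)=\Pi_K(x)\}.$$

After shrinking the neighborhood, we may discard those $j$ for which $\bar x\notin\operatorname{cl}D_j$. For each remaining $j$, the matrix $JP_j(\bar x)$ is an orthogonal projector of rank $n-|K|$. Let the rows of a matrix $C_j$ form a basis of its kernel.

The C¹ mapping $y\mapsto C_j(y-P_j(y))$ has derivative $C_j$ at $\bar x$, so it is a submersion on a small neighborhood $O$ of $\bar x$. Its zero set is a closed C¹ submanifold of $O$, of codimension $|K|$, which contains $D_j\cap O$. One $O$ serves for all $j$ and $K$. □

*Remark 3* The test problem above has $m=n$, whereas [10] requires $m<n$. Adding a variable $t\in[-1,1]$ with cost $t^2$, which does not occur in the equations, gives the same η with $m<n$.

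For analytic constraints, condition (i) reduces to a finiteness property. We use basic facts on semianalytic sets [1] and the following theorem of Kurdyka [8]. Every bounded subanalytic set is a finite union of sets $D$ such that, for some constant $C$, any $x,x'\in D$ are joined by an arc in $D$ of length at most $C\|x'-x\|$. The use of such arcs to verify extension conditions goes back to Whitney [21].

**Proposition 6** *Let the $f_i$ be real analytic. Then Definition 2(i) holds on some neighborhood of $\bar x$ if and only if $\mathcal P_K(x)$ is finite for all $K$ and all $x$ near $\bar x$.*

*Proof* Under (i), the proof of Lemma 5 shows that each element of $\mathcal P_K(x)$ is the tangent projector at $x$ of one of the manifolds $Y_j$. This gives finiteness.

Conversely, the set $Q_K=Z_K\setminus\operatorname{cl}(Z_K\setminus\mathcal F)$ is semianalytic. Decompose its intersection with a small ball about $\bar x$ by Kurdyka's theorem, and let $D$ be one of the parts.

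Suppose that two sequences in $D$ tend to a point $x$ and that $\Pi_K$ has distinct limits $\Pi^1,\Pi^2$ along them. The connecting arcs shrink to $x$. By the intermediate value theorem, $\mathcal P_K(x)$ then contains an element at each distance $t\in(0,\|\Pi^1-\Pi^2\|)$ from $\Pi^1$, contrary to finiteness. Hence $\Pi_K|_D$ has a continuous extension Π to $\operatorname{cl}D$.

Let γ be a connecting arc from $x$ to $x'$, parametrized by length. It lies in $Z_K$, so $\gamma'=\Pi(\gamma)\gamma'$ almost everywhere. Therefore

$$x'-x-\Pi(x)(x'-x)=\int\big(\Pi(\gamma(t))-\Pi(x)\big)\gamma'(t)\,dt=o(\|x'-x\|).$$

This estimate is uniform and extends to $\operatorname{cl}D$. By Lemma 2, some C¹ mapping has value $x$ and Jacobian $\Pi(x)$ at each $x\in\operatorname{cl}D$. The proof of (i) in Proposition 5 applies with this mapping in place of $P_j$. □

**Proposition 7** *Let $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^r$ satisfy Slater's condition, with each constraint depending on only one block of variables. Suppose that each block either has at most three variables and real analytic constraints, or satisfies GAIPCQ at all its points. Then MSCQ and FECQ hold throughout $\mathcal F$. If, in addition, $\nabla^2f+A^TM^{-1}A$ is positive definite on $\mathcal F$, then η is piecewise C² near every $v\in\mathbb R^m$.*

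*Proof* Slater's condition gives MFCQ, and hence MSCQ, for $\mathcal F$ and for each block. Property (d) of Proposition 5 passes to products. By Remark 1, it therefore suffices to treat a single analytic block with $n\le3$. By Proposition 6, we must verify (ii) and the finiteness of $\mathcal P_K(x)$.

If $|K|\le1$, both are clear, because active gradients are nonzero. If $|K|=n$, then $\mathcal P_K(x)\subseteq\{0\}$. If $x\in Q_K$, both follow from the independence of the gradients.

In the remaining case, $Q_K$ is a semianalytic curve and $x\in\operatorname{cl}Q_K\setminus Q_K$. Near $x$, the curve consists of finitely many half-branches with Puiseux parametrizations. Along each half-branch, the tangent lines and the secant lines through $x$ converge to the same line $\mathbb Rd$. Thus $\mathcal P_K(x)$ is finite.

For μ as in (ii), the function $\psi=\sum_i\mu_if_i$ vanishes on the half-branch, and $\psi(x)=0$, $\nabla\psi(x)=0$. Taylor's formula gives $d^T\nabla^2\psi(x)d=0$, which is (ii). The last assertion follows from Proposition 4. □

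*Example 2* Let $f_1=x_1^2+x_3^2-1$ and $f_2=x_2^2+x_3^2-1$ on $\mathbb R^3$. By Proposition 7, FECQ holds everywhere.

The normal cone is a ray at $\bar x=(0,0,1)$, but it is two-dimensional at $(s,s,\sqrt{1-s^2})$ for small $s\neq0$. In any description of $\mathcal F$ satisfying MSCQ at $\bar x$, some pair of gradients is therefore active and independent along a sequence of these points tending to $\bar x$, and dependent at $\bar x$. So no description of this set by finitely many convex C² inequalities satisfies CRCQ, or MFCQ together with GAIPCQ, at $\bar x$.

*Example 3* For $(y,t)\in\mathbb R^3\times\mathbb R$, put

$$\rho=2\|y\|^2+t^2-t,\qquad\psi=y_1^2+y_2^2-y_3^2,\qquad f_1=\rho+\psi,\qquad f_2=\rho-\psi.$$

Then $\mathcal F$ is an intersection of two ellipsoids, and $(0,1/2)$ is a Slater point.

The points with $y=(s,0,s)$, $s\ne0$, $\rho=0$ and $t<1/2$ belong to $Q_{\{1,2\}}$ and accumulate at $0$. The coordinate vector $e_2$ is tangent to this facet at each of them. However,

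$$\nabla f_1(0)=\nabla f_2(0),\qquad e_2^T(\nabla^2f_1-\nabla^2f_2)e_2=4.$$

Thus (ii) fails, and $P$ is not piecewise C¹ near $0$. The dimension bound in Proposition 7 is therefore sharp.

*Remark 4* Neither part of Definition 2 implies the other.

Add the constraints $\rho\pm y_2-y_3^2\le0$ to Example 3. Then (ii) still fails. On $Q_{\{1,2\}}$ we now have $|y_2|\le y_3^2$, so $\mathcal P_{\{1,2\}}(0)$ has at most two elements, and the two gradients are independent at all other nearby points of $\operatorname{cl}Q_{\{1,2\}}$. Every other $K$ with $|K|\le2$ has independent gradients at $0$, and the remaining facets are curves or discrete sets. Hence (i) holds, by Proposition 6.

Conversely, take $f_{1,2}=y^2+t^2-t\pm\psi(y)$ on $\mathbb R^2$, where ψ is smooth, $|\psi''|\le1$, and ψ has simple zeros accumulating at $0$. Then (ii) is trivial near $0$. Condition (i) fails, because the zero-dimensional facet $Q_{\{1,2\}}$ accumulates at $0$.

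## 5 BD-regularity of ∂g

Newton's method also needs nonsingular generalized Jacobians. The mapping $g$ is *BD-regular* at $\bar v$ if every element of $\partial_Bg(\bar v)$ is nonsingular. The Clarke Jacobian is $\partial g(\bar v)=\operatorname{conv}\partial_Bg(\bar v)$. We write $\mathcal R(A^T)$ for the range of $A^T$.

**Proposition 8** *In addition to the hypotheses of Proposition 4, suppose that $\operatorname{rank}A=m$ and*

$$\mathcal R(A^T)\cap\ker\Pi=\{0\}\quad\text{for all }x\in S(A^T\bar v),\ K\subseteq\hat I,\ \Pi\in\mathcal P_K(x). \tag{14}$$

*Then every element of $\partial g(\bar v)$ is positive definite. In particular, $g$ is BD-regular at $\bar v$.*

*Proof* Apply Proposition 1 at $\bar u=A^T\bar v$. The sets $W_j$ are closed, so for $v$ near $\bar v$ the point $A^Tv$ lies in some $W_j$ that contains $\bar u$. For this $j$, (4) gives $g(v)=A\nabla\zeta_j(A^Tv)-a$. Hence

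$$\partial g(\bar v)\subseteq\operatorname{conv}\{A\nabla^2\zeta_j(\bar u)A^T:\bar u\in W_j\}.$$

Each $\nabla^2\zeta_j(\bar u)$ in this set is positive semidefinite, and by (14) its kernel meets $\mathcal R(A^T)$ only at $0$. Since $A^T$ is injective, the matrices on the right are positive definite. □

*Remark 5* Under GAIPCQ, $\ker\Pi=\operatorname{span}\{\nabla f_i(x)\}_{i\in K}$, and we recover [10, Proposition 13].

Without GAIPCQ, the spans of the active gradients cannot replace $\ker\Pi$ in (14). In Example 2, take $f=-x_3$, $Ax=(x_1,x_2)$, $a=0$ and $M=I_2$. Then $S(0)=\{\bar x\}$, and the span of the active gradients at $\bar x$ meets $\mathcal R(A^T)$ only at $0$. Nevertheless, $g(v)=(s,s)$ whenever

$$v_i=s(1+2\lambda_i),\qquad\lambda\ge0,\qquad2(\lambda_1+\lambda_2)\sqrt{1-s^2}=1.$$

So $g$ is not injective near $0$. By Clarke's inverse function theorem [3], $\partial g(0)$ contains a singular matrix.

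## 6 Conclusion

Among metrically subregular systems of convex C² inequalities with bounded solution set, FECQ is exactly the condition under which η is piecewise C² for all data satisfying SSOSC. It allows active gradients to become dependent in the limit, provided that the open facets extend to finitely many C¹ manifolds and the resulting dependence relations hold to second order along them. Under FECQ, the conclusion persists when SSOSC is replaced by RSOC, which allows nonunique primal solutions.

The necessity of FECQ refers to the whole family of problems with a given set $\mathcal F$, and the necessity of the second-order condition refers to ζ. We leave open a characterization of piecewise C²-ness of η for one fixed choice of $f$ and $A$.
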